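# Federated Learning via Over-the-Air Computations with Feedback: Reaching the Shannon Limit with Any Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation lets a server add the updates of $N$ agents in a number of transmissions that does not grow with $N$. Under receiver noise, its efficiency is measured by the rate at which sums can be computed reliably. At signal-to-noise ratio $P$ per agent, the best known rate for large networks is the lattice rate $\frac12\log(P+1/N)$, used in bursts when $P$ is small. At low $P$ it attains only a fraction $1/e$ of the single-agent capacity $\frac12\log(1+P)$. We show that the server's broadcast, which federated learning already provides, removes this loss. With feedback, the computation capacity is $(1-o(1))\frac12\log(1+P)$ as $P\to0$, uniformly in $N$. Any number of agents can therefore aggregate exactly at the Shannon limit of $-1.59$ dB per bit, with a bandwidth independent of their number. We also exceed the lattice rate for every $N\ge2$ and $P\ge2$, by a margin that does not vanish as $N\to\infty$. Finally, we prove that this capacity, divided by the model dimension, is the optimal convergence exponent of federated learning with smooth, strongly convex costs.

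## I. INTRODUCTION

In federated learning, a server needs the sum of the agents' updates and has no use for the individual terms. A wireless channel forms this sum by interference. Oksuz, Molinari, Sprekeler and Raisch [1] exploit this in their FedCOTA algorithm. On a noise-free channel, they aggregate $N$ vectors of dimension $m$ in about $m$ transmissions instead of $mN$. Noise and heterogeneous fading are treated in, e.g., [2], [3].

With noise, a transmission carries only finitely many digits. The efficiency of over-the-air aggregation is then governed by the *computation capacity* of Nazer and Gastpar [4]: the number of nats of an exact sum that can be delivered per channel use. If each agent is received at signal-to-noise ratio (SNR) $P$, this capacity is at most $\frac12\log(1+P)$. Nested lattice codes achieve

$$R_0=\tfrac12\log\left(P+\tfrac1N\right),\tag{1}$$

see [5], [6]. Whether the gap can be closed is posed as an open problem in [5, Remark 4].

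The gap matters most for many weak devices. Decoding all messages gives a rate that vanishes as $N\to\infty$. Lattice coding in bursts of power $Q\ge P$ gives $\frac{P}{2Q}\log Q$ in that limit, which is at best $P/(2e)$. The upper bound is about $P/2$. Thus keeping the bandwidth independent of $N$ has so far cost a factor $e$, or 4.34 dB, in energy.

These codes do not use the downlink on which a federated server broadcasts after every round. Classical feedback schemes for multiple access [7], [8], and cooperative computation schemes [9], let the transmitters learn about one another and send coherently. A single agent learns very little from a sum of many signals, so one might expect feedback to be useless in a large network. We give two ways of using it that involve no such cooperation. Writing $C$ for the computation capacity with feedback, our results are the following.

- **The Shannon limit is attained uniformly in $N$** (Theorem 1). For absolute constants $c,P_*>0$, all $N$, and all $P\le P_*$,
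$$1-\frac{c}{\sqrt{\log(1/P)}}\le\frac{C}{\frac12\log(1+P)}\le1 .$$
This also gives the exact capacity at low SNR when one agent is weaker than all others by a fixed factor (Corollary 1).
- **The lattice rate is exceeded at moderate and high SNR** (Theorem 2). For all $N\ge2$ and $P\ge2$,
$$C\ge\tfrac12\log\left(P+\tfrac1N+\max\left\{\tfrac1{N^2},\tfrac1{100}\right\}\right).$$
- **$C/m$ is the optimal convergence exponent of federated learning** over this channel, among all algorithms (Theorem 3).

Section II states the model. Section III contains the algorithms and their analysis, Section IV evaluates the bounds, and Section V lists what remains open.

### Notation

Logarithms are natural. Discrete and differential entropies are $H$ and $h$, and $H_b$ is the binary entropy function. The Euclidean norm is $\|\cdot\|$ and the inner product is $\langle\cdot,\cdot\rangle$. We write $\mathcal N(0,v)$ for the Gaussian law of variance $v$.

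## II. PROBLEM DESCRIPTION

### A. Federated Learning

Agent $i$ holds a cost $f_i:\mathbb R^m\to\mathbb R$. The server seeks the minimizer $\theta^*$ of $\mathcal L=\frac1N\sum_if_i$.

**Assumption 1.** For known positive constants, $\mu I\preceq\nabla^2f_i\preceq LI$, the Hessians are $L_2$-Lipschitz, and $\|\nabla f_i(0)\|\le G$.

An exponent $\rho$ is *attainable* if there are protocols with $n$ channel uses whose output satisfies $\|\hat\theta-\theta^*\|\le e^{-n\rho}$ with probability $1-o(1)$ as $n\to\infty$, uniformly over these costs.

### B. Over-the-Air Communication with Feedback

Agent $i$ transmits $s_i(t)$ through a constant coefficient $\alpha_i>0$. With $x_i(t)=\alpha_is_i(t)$, the server receives

$$Y(t)=\sum_{i=1}^Nx_i(t)+Z(t),\qquad Z(t)\sim\mathcal N(0,1)\text{ i.i.d.}\tag{2}$$

**Assumption 2.** The server broadcasts $Y(t)$ without error after each channel use. All parties share a random seed, and agents may randomize privately. Every execution of length $n$ satisfies $\sum_tx_i(t)^2\le nP$ for each $i$.

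If the received powers differ, we let $P$ be the smallest one. All bounds below then remain valid, since stronger agents can reduce their power. We treat the $\alpha_i$ as known and remove this assumption in Remark 2.

A rate $R$ is *achievable* if, for all large $n$, a protocol of length $n$ gives the server the exact sum of arbitrary integers $0\le w_i<e^{nR}$ held by the agents, with error probability $o(1)$ uniformly over the inputs. The capacity $C=C(N,P)$ is the supremum of the achievable rates.

**Remark 1.** Time division shows $C>0$. Fixing all inputs but one leaves a single Gaussian link, whose capacity is not increased by feedback [10]. Hence

$$0<C\le\tfrac12\log(1+P).\tag{3}$$

Integer sums determine sums modulo a prime $p$. Conversely, sums modulo $p$ determine sums of integers below $p/N$. Several sums can be packed into one, or one split into several, at a cost of $O(\log N)$ nats per part. Adding seed-generated offsets modulo $p$ turns arbitrary inputs into independent uniform ones.

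## III. FEEDBACK-AIDED OVER-THE-AIR AGGREGATION

We first describe two procedures that act on random data. Lemma 2 converts them into protocols for arbitrary inputs.

### A. Algorithms

An *experiment* is a procedure of the following form. A seed $\Xi$ is drawn. Given $\Xi$, the agents independently draw integer vectors $U_i$ of a fixed length and finite second moment. They then use the channel with feedback. The number of uses has finite mean $\nu$, and each agent's expected energy is at most $\nu P$.

An experiment may also make a fixed finite number of *queries*. A query has a fixed prime modulus $q$ and a fixed positive integer divisor $r$. The agents hold integer vectors $\xi_1,\dots,\xi_N$ of bounded length, and the server holds $\xi_0$, such that $r$ divides $\sum_{i=0}^N\xi_i$. The *answer*

$$r^{-1}\sum_{i=0}^N\xi_i \pmod q$$

is given to the server and broadcast. We denote by $O$ everything the server sees, including $\Xi$.

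---

**Algorithm 1: Sequential counting** ($P<1$, threshold $\lambda>0$)

1. Agent $i$ draws $U_i\in\{0,1\}$ with $\Pr[U_i=1]=P$.
2. At times $t=1,2,\dots$, every agent sends $x_i(t)=U_i$.
3. The server forms $\bar Y_t=\frac1t\sum_{u\le t}Y(u)$. It stops the agents at the first time $T$ at which $\operatorname{dist}(\bar Y_T,\mathbb Z)\le\frac12-\frac\lambda T$.

---

Algorithm 1 combines on-off signaling [11] with a sequential test [12]. A test of fixed length needs about $8\lambda$ observations to identify an integer with error probability $e^{-\lambda}$. The sequential test needs about $2\lambda$, which is the classical gain of decision feedback [13]. We will see that this factor four is exactly enough to reach the Shannon limit, however large the count $\sum_iU_i$ is.

For the second procedure, put $\beta=NP/(1+NP)$, so that $P/\beta=P+1/N$.

---

**Algorithm 2: Tie breaking** (odd prime $q$, $\Delta=2\sqrt\beta/q$, $B=2^k$, $\gamma^2=0.47/B$, length $b$)

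1. For $t=1,\dots,b$, the agents send independent $x_i(t)\sim\mathcal N(0,P)$. The remainders $x_i(t)\bmod\Delta$ form the seed, and $U_i(t)=\lfloor x_i(t)/\Delta\rfloor$. Let $F(t)=\sum_ix_i(t)-\beta Y(t)$, and let $E(t)$ be the integer nearest to $F(t)/\Delta$.
2. Query all $E(t)\bmod q$. Pair indices with equal residues, in order of appearance.
3. For each pair $(t,t')$, let $D=(E(t)-E(t'))/q$. Query the parities of all $D$, and keep the pairs with $D$ odd.
4. Split the kept pairs, in order, into *bundles* of $B-1$ pairs, discarding the remainder. Split each bundle into groups of sizes $2^j$, $j=0,\dots,k-1$. For each pair define $\sigma\in\{-1,1\}$ by $\sigma\equiv D\pmod4$. Let $\varsigma_j$ be the sign $\sigma$ of the first pair in group $j$. Query $\tau=\sigma\varsigma_j$ for every pair in every group.
5. For each bundle, agent $i$ sends $\gamma\sum_{(t,t')}\tau\,(x_i(t)-x_i(t'))$ in one channel use.

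---

The server knows the integer $E(t)-\sum_iU_i(t)$. Steps 2, 3 and 4 are therefore valid queries, with (modulus, divisor) equal to $(q,1)$, $(2,q)$ and $(2,2q)$.

These queries leave the server with equally likely hypotheses that are far apart. One linear measurement, chosen after the hypotheses are known, then removes more than $R_0$ nats of uncertainty. The pairing in Steps 2 and 3 is von Neumann's method for extracting fair bits [14].

### B. Preliminaries

**Lemma 1.** Let $p$ be prime, and let $a$ be a vector with independent uniform entries modulo $p$. Let $U$ be an integer vector with entries of absolute value below $p/2$, and let $(U,\Xi)$ be independent of $a$.

(i) If $U$ lies in a list of at most $\delta p$ such vectors determined by $\Xi$, then $\Xi$, $a$ and $\langle a,U\rangle\bmod p$ identify $U$ with probability at least $1-\delta$.

(ii) If $\Pr[U=u\mid\Xi]\le\delta/p$ for all $u$, then $(\Xi,a,\langle a,U\rangle\bmod p)$ is within total variation distance $\sqrt\delta$ of $(\Xi,a,w)$, where $w$ is uniform and independent.

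*Proof.* Two distinct vectors have the same hash with probability $1/p$. A union bound gives (i). Part (ii) is the leftover hash lemma [15] for this universal family. ∎

If the hypotheses fail only on an event of probability $o(1)$, the bounds increase by $o(1)$.

**Lemma 2.** Consider any experiment. Let $q_j$ be the modulus of its $j$-th query, and let $H_j$ be the entropy of the answer conditioned on what the server has seen before. With $\nu'=\sum_jH_j/\log q_j$,

$$(\nu+\nu')\,C\ge\min_iH(U_i|\Xi)-H\Big(\sum_iU_i\,\Big|\,O\Big)-\sum_jH_j+\nu'R_0 .\tag{4}$$

*Proof.* See the Appendix. ∎

Without feedback and queries, the difference of the first two entropies is the rate expression of Lim et al. [16]. Recovering a sum from linear hashes goes back to Körner and Marton [17].

The next lemma adapts the scheme of Cover and Leung [7]. Its gain comes from cooperation and vanishes as $N\to\infty$. We use it for small networks.

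**Lemma 3.** For $N\ge2$ and $P\ge2$, $C\ge\frac12\log(P+1/N+1/N^2)$.

*Proof.* See the Appendix. ∎

### C. Rate and Convergence Analysis

**Theorem 1.** For every $N\ge1$, $0<P<1$ and $\lambda>0$,

$$C\ge\frac{H_b(P)-2(\lambda+1)e^{-\lambda}(1-e^{-\lambda})^{-2}}{2\lambda+3+4\sqrt{(\lambda+1)/\pi}} .\tag{5}$$

Consequently, as $P\to0$ and uniformly in $N$,

$$C=\Big(1-O\big(1/\sqrt{\log(1/P)}\big)\Big)\,\tfrac12\log(1+P).\tag{6}$$

*Proof.* Consider Algorithm 1 and put $W_t=\sum_{u\le t}Z(u)$. Since $\sum_iU_i$ is an integer, $\operatorname{dist}(\bar Y_t,\mathbb Z)=\operatorname{dist}(W_t/t,\mathbb Z)$. Thus $T$ depends only on the noise, and each agent's expected energy is $P\,\mathbb E[T]$.

Let $g\sim\mathcal N(0,1)$. If $T>t$, then $|W_t|>t/2-\lambda$. Therefore

$$\Pr[T>t]\le\Pr\Big[t<\big(|g|+\sqrt{g^2+2\lambda}\big)^2\Big].$$

Summing over $t\ge1$ gives

$$\mathbb E[T]\le2\lambda+3+2\,\mathbb E\big[|g|\sqrt{g^2+2\lambda}\big].$$

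By Cauchy–Schwarz, the last expectation is at most $\big(\mathbb E|g|\cdot\mathbb E[|g|(g^2+2\lambda)]\big)^{1/2}$. Since $\mathbb E|g|=\sqrt{2/\pi}$ and $\mathbb E|g|^3=2\,\mathbb E|g|$,

$$\mathbb E[T]\le2\lambda+3+4\sqrt{(\lambda+1)/\pi}.\tag{7}$$

Let $J$ be the integer nearest to $\bar Y_T$, minus $\sum_iU_i$. If $J=j\ge1$, the stopping rule gives $W_T\ge(j-\frac12)T+\lambda$, and hence

$$jW_T-\tfrac12j^2T\ge\tfrac12j(j-1)T+j\lambda\ge j\lambda .$$

The process $\exp(jW_t-j^2t/2)$ is a nonnegative martingale of mean one. The maximal inequality and symmetry yield $\Pr[J=j]\le e^{-\lambda|j|}$ for all $j\ne0$. Bounding the entropy by the cross-entropy with the law proportional to $e^{-\lambda|j|}$,

$$H\Big(\sum_iU_i\Big|O\Big)\le H(J)\le\lambda\,\mathbb E|J|+\log\sum_{j\in\mathbb Z}e^{-\lambda|j|}\le\frac{2(\lambda+1)e^{-\lambda}}{(1-e^{-\lambda})^2}.\tag{8}$$

Lemma 2, with no queries, now gives (5).

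Finally, put $\ell=\log(1/P)$ and $\lambda=\ell+\log\ell$. The numerator of (5) is at least $P(\ell-O(1))$, and the denominator is $2\ell+O(\sqrt\ell)$. Neither depends on $N$. Together with (3), this proves (6). ∎

Each agent spends energy $P/C$ per nat of the sum. By (6) this tends to $2$, that is, $E_b/N_0\to\log2$, or $-1.59$ dB. The number of channel uses per nat needed to come within a given margin of this limit does not depend on $N$.

**Corollary 1.** For every $\kappa>1$ there is $P_\kappa>0$ with the following property, for all $N\ge2$. If one agent has SNR $P\le P_\kappa$ and all others have SNR at least $\kappa P$, then the computation capacity with feedback is exactly $\frac12\log(1+P)$.

*Proof.* The converse is the argument of Remark 1. For achievability, the weak agent uses a random Gaussian codebook drawn from the seed. The others treat its signal as noise, so their SNR is at least $\kappa P/(1+P)$. For small $P$, Theorem 1 lets them compute their sum at a rate above $P/2$.

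By Remark 3 in the Appendix, the server can also recover their superposed signal. It subtracts this signal and decodes the weak agent at any rate below $\frac12\log(1+P)$. ∎

**Theorem 2.** For every $N\ge2$ and $P\ge2$,

$$C\ge\tfrac12\log\left(P+\tfrac1N+\max\left\{\tfrac1{N^2},\tfrac1{100}\right\}\right).\tag{9}$$

*Proof.* Lemma 3 covers $N\le10$. Let $N\ge11$, so that $\beta\ge22/23$. Put $Q=P/\beta=P+1/N$. Choose $B=2^k$ such that

$$u:=\beta B/Q\in[5,10).$$

Then $B\ge16$. We analyze Algorithm 2 with $N,P,B$ fixed, letting first $b\to\infty$ and then $q\to\infty$. All $o(1)$ terms refer to these limits.

*Step 1: The pairs.* The $F(t)$ are i.i.d. $\mathcal N(0,\beta)$. So $E(t)/q$ is the rounding, to $q^{-1}\mathbb Z$, of a variable with density $\phi(x)=\sqrt{2/\pi}\,e^{-2x^2}$. By Poisson summation,

$$\psi(x):=\sum_{j\in\mathbb Z}\phi(x+j)=1+2\sum_{j\ge1}e^{-\pi^2j^2/2}\cos(2\pi jx)\in[0.9856,\,1.0144].$$

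Given the residues, different pairs are independent and the two members of a pair are i.i.d. At most $q$ indices stay unpaired. The expected fraction of pairs with $D=d$ therefore tends to $\int\phi(x)\phi(x-d)\psi(x)^{-1}dx$. Taking $d=\pm1$, the limiting fraction of kept pairs is at least

$$\frac{2e^{-1}}{1.0144\sqrt\pi}>0.409 .$$

Thus the expected number $M$ of bundles satisfies

$$M\ge(1-o(1))\,\frac{0.409\,b}{2B}.\tag{10}$$

Given the residue and the event that $D$ is odd, $D$ is exactly symmetric, because the two members are exchangeable. Replacing $D$ by $-D$ reverses $\sigma$ and preserves $\sigma D$. Hence $\sigma$ is a fair sign independent of $\sigma D$. It follows that, given all answers, the signs $\varsigma_j$ are independent and fair. They are also independent of the variables $\sigma D$, which are mutually independent.

We have $\phi(x)\phi(x-d)\propto e^{-d^2}e^{-4(x-d/2)^2}$. The sum of the second factor over a coset of $\mathbb Z$ is the same for all odd $d$. So the conditional law of an odd $D$ tends to the law proportional to $e^{-d^2}$ on the odd integers. The convergence is uniform in the residue and includes second moments.

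In the limit, $\sigma D$ takes the values $1,-3,5,\dots$ with weights proportional to $1,e^{-8},e^{-24},\dots$. Its mean $\bar a$ and variance $v$ satisfy

$$0.997\le\bar a^2\le1,\qquad v\le0.006 .\tag{11}$$

*Step 2: The measurement.* Fix a bundle and condition on all answers. From the output of Step 5 of the algorithm, the server subtracts $\gamma\beta\sum\tau(Y(t)-Y(t'))$ and obtains

$$V=\gamma\sum_{(t,t')}\tau\,(F(t)-F(t'))+Z=2\gamma\sqrt\beta\sum_{j=0}^{k-1}\varsigma_jA_j+Z+e .\tag{12}$$

Here $A_j$ is the sum of $\sigma D$ over group $j$, and $|e|\le\gamma B\Delta=o(1)$.

Let $\Sigma=\sum_j2^j\varsigma_j$, which is uniform on the $B$ odd integers in $(-B,B)$. Let $d_0=2\gamma\sqrt\beta\,\bar a$. Then

$$\mathbb E(V-d_0\Sigma)^2\le1+4\gamma^2\beta vB+o(1)\le1.0113+o(1),$$

and $d_0^2=1.88\beta\bar a^2/B$, so that $d_0^2/3\le0.0392$.

Following Ozarow and Wyner [18], add to $\Sigma$ an independent variable $\Upsilon$ that is uniform on $(-1,1)$. The Gaussian maximum-entropy bound gives

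$$H(\Sigma|V)=h(\Sigma+\Upsilon|V)-\log2\le\tfrac12\log\frac{2\pi e\cdot1.051}{4d_0^2}$$

for large $q$. The information gained from each bundle is therefore at least

$$\log B-H(\Sigma|V)\ge\tfrac12\log\frac{7.52\,\bar a^2\beta B}{2\pi e\cdot1.051}\ge R_0+\tfrac12\log(0.41u).\tag{13}$$

*Step 3: The energy.* Since $\operatorname{Cov}(x_i(t),F(t))=\beta/N$, we can write $x_i=F/N+x_i'$. The vector $x_i'$ is independent of $F$ and has i.i.d. centered entries of variance at most $P$. All answers are functions of $F$. The expected energy that an agent spends on a bundle is therefore at most

$$2\gamma^2BP+\frac{4\gamma^2\beta}{N^2}\Big(\frac{B^2}3+vB\Big)+o(1)\le0.94P+0.055P+o(1)<P .$$

Here we used $\beta B<10.46P$ and $N\ge11$. So Algorithm 2 is an experiment with $\nu=b+M$.

*Step 4: The rate.* The answers are functions of the vector $E$, and $E$ determines $\sum_iU_i$ given $O$. Given the answers, the variables $\Sigma$ of different bundles are independent functions of $E$. The chain rule and (13) give

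$$\sum_jH_j+H\Big(\sum_iU_i\Big|O\Big)\le H(E)-M\Big(R_0+\tfrac12\log(0.41u)\Big).$$

Moreover,

$$H(E)\le\frac b2\log\frac{2\pi e(\sqrt\beta+\Delta)^2}{\Delta^2},\qquad H(U_i|\Xi)=h(x_i)-h(x_i\bmod\Delta)\ge\frac b2\log\frac{2\pi eP}{\Delta^2}.$$

The difference of these two bounds is $b(R_0-o(1))$. Lemma 2 thus yields

$$(\nu+\nu')(C-R_0)\ge\frac M2\log(0.41u)-b\cdot o(1).\tag{14}$$

The three queries contribute at most $b$, $b/2$ and $M(B-1)$ to $\nu'$. By (10),

$$\frac{\nu+\nu'}M\le\Big(\frac5{0.409}+1+o(1)\Big)B\le14\,uQ .$$

The function $\log(0.41u)/(14u)$ is unimodal and exceeds $0.01$ at $u=5$ and at $u=10$. Hence

$$C\ge R_0+\frac{0.01}{2Q}\ge\tfrac12\log(Q+0.01).\qquad∎$$

We now return to the learning problem.

**Theorem 3.** Under Assumptions 1 and 2, the supremum of the attainable convergence exponents is $C/m$.

*Proof.* Constants in this proof may depend on everything except $n$ and the parameter $\eta$ below.

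*Converse.* Take $f_i(\theta)=\frac\mu2\|\theta-y_i\|^2$, with the $y_i$ on a grid of spacing $3Ne^{-n\rho}$ in a small fixed cube. Accuracy $e^{-n\rho}$ determines $\sum_iy_i$ exactly. This computes $m$ integer sums of $n\rho-O(1)$ nats each, so $m\rho\le C$.

*Achievability.* Suppose the server knows a real sum to within $r$. It can learn the sum to within $\varepsilon\le r$ from an integer sum of $\log(r/\varepsilon)+O(1)$ nats. Each agent rounds its term to a multiple of $\varepsilon/N$ and reduces the resulting integer modulo a suitable number of order $Nr/\varepsilon$.

Now suppose $\|\theta-\theta^*\|\le\varepsilon\le\delta$ with $\delta$ small, and that the server has a matrix $\hat H$ within $O(\delta)$ of $\nabla^2\mathcal L(\theta^*)$. Since $\|\nabla\mathcal L(\theta)\|\le L\varepsilon$, an estimate $\hat g$ of the gradient with error $\varepsilon\delta$ costs $m\log(1/\delta)+O(1)$ nats. By Taylor's theorem,

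$$\|\theta-\hat H^{-1}\hat g-\theta^*\|=O(\varepsilon\delta).\tag{15}$$

Fix $\eta>0$ and $0<R<C$. A constant number of quantized gradient steps reaches any prescribed constant accuracy. Applying (15) with $\delta=\varepsilon$ and freshly aggregated Hessians then squares the error at each step, up to a constant. After $O(\log n)$ steps, both the iterate and the Hessian have accuracy $O(e^{-\eta n})$.

The $j$-th step from the end of this phase needs $O(\eta n2^{-j}+1)$ nats. Pad it to at least $\sqrt n$ nats, repeat it $2j+1$ times, and take the majority. The phase then takes $O(\eta n)+o(n)$ channel uses and fails with probability $o(1)$.

For the remaining time, keep $\hat H$ fixed and apply (15) with $\delta$ of order $e^{-\eta n}$. Each step takes $m\eta n/R+O(1)$ channel uses and lowers the logarithm of the error by $\eta n-O(1)$. The number of steps is bounded in $n$, so all succeed with probability $1-o(1)$. The exponent is $(1-O(\eta))R/m$. Let $\eta\to0$ and $R\to C$. ∎

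**Remark 2.** The capacity is unchanged if the constant coefficients $\alpha_i$ are unknown and lie in a known compact subset of $(0,\infty)$, where $P$ is a known bound on the smallest SNR.

To see this, use $n^3$ pilots per agent and broadcast the estimates. With probability $1-o(1)$, all relative errors are at most $1/n$. Running a protocol of length $n$ with these estimates changes its law by $O(N^2P/n)$ in relative entropy, so it still fails with probability $o(1)$. Run it $n^3$ times. By Markov's inequality, with probability $1-o(1)$ only a fraction $o(1)$ of the results is wrong. The vector of true sums then lies in a list of size $e^{o(n^4)}$. By Lemma 1(i), a hash sent by time division identifies it in $o(n^4)$ channel uses.

## IV. NUMERICAL EXAMPLE

The table evaluates the closed-form bound (5), which holds for every $N$. The last column compares it with the rate $P/(2e)\approx0.184P$ of lattice coding in bursts as $N\to\infty$. The upper bound is about $0.5P$.

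| $P$ | $\lambda$ | Lower bound on $C/P$ | Energy saved |
|---|---|---|---|
| $10^{-2}$ | 8.5 | 0.193 | 0.2 dB |
| $10^{-3}$ | 11 | 0.228 | 0.9 dB |
| $10^{-4}$ | 13.5 | 0.254 | 1.4 dB |
| $10^{-6}$ | 18.5 | 0.289 | 2.0 dB |
| $\to0$ | | 0.5 | 4.34 dB |

The limit is approached slowly. At high SNR, the improvement (9) is numerically small. It has the same order $1/P$ as the whole gap between (1) and (3), and we have not optimized the constant $1/100$.

## V. CONCLUSION

The broadcast of a federated server is useful for aggregation even in arbitrarily large networks. At low SNR it lets any number of agents compute their exact sum, and learn a model, at asymptotically the rate of a single link. At every $P\ge2$ it yields rates above the lattice rate by a margin independent of $N$.

Several questions remain. We have not determined $C$ exactly for equal gains at a fixed SNR, and our only upper bound is (3). Our comparisons are with published rates, as we prove no converse for codes without feedback. The broadcast is assumed error-free, and the results are asymptotic in the block length. Finally, Remark 2 covers unknown coefficients that stay constant, but not coefficients that change in every round, as in [1].

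## VI. APPENDIX: PROOFS OF LEMMAS 2 AND 3

### A. Proof of Lemma 2

Fix a small $\epsilon>0$ and run $K\to\infty$ independent copies of the experiment, synchronized at the queries. By the definition of $C$, a sum of hashes of $K\chi$ nats can be computed in $K\chi/(C-\epsilon)$ channel uses with error probability $o(1)$. We call this a *subroutine call*.

All hash vectors are drawn independently from the seed. All primes $p$ below are exponential in $K$, and exist in the required ranges by Bertrand's postulate. The entries of the hashed vectors are therefore below $p/2$ with probability $1-o(1)$.

*1) Embedding the inputs.* Put $H_*=\min_iH(U_i|\Xi)$, and skip this step if $H_*=0$. Take a prime $p$ with $\log p=K(H_*-2\epsilon)+O(1)$. By Remark 1, we may take the inputs $w_i$ independent and uniform modulo $p$.

Agent $i$ draws its $K$ copies $\mathbf U_i$ from their conditional law given the seed and the equation $\langle a,\mathbf U_i\rangle\equiv w_i$. If the equation cannot be met, it draws them arbitrarily. By the law of large numbers and Lemma 1(ii), the resulting law is within $o(1)$ in total variation of that of $K$ independent experiments. We may therefore compute all error probabilities under the latter. Once the server knows $\sum_i\mathbf U_i$, it knows $\sum_iw_i\bmod p$.

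*2) Answering a query.* Consider query $j$, with modulus $q$ and divisor $r$. With probability $1-o(1)$, the $K$ answers lie in a list of size $e^{K(H_j+\epsilon)}$ known to the server. By a union bound, they are identified by

$$k_j=\lceil K(H_j+2\epsilon)/\log q\rceil$$

random linear combinations with coefficients in $\{0,\dots,q-1\}$. Each party applies these combinations to its own vector. It remains to answer one query of length $k_j$, whose vectors we again call $\xi_i$.

Fix a small $\delta>0$, and let $\bar\xi_i$ be $\xi_i$ reduced entrywise to $\{0,\dots,qr-1\}$. Let $U_i'$ be the entrywise rounding of $g_i/(q\delta)$, where $g_i$ has i.i.d. $\mathcal N(0,(\sqrt P-2q\delta)^2)$ entries. In $k_j$ channel uses, agent $i$ sends

$$x_i=\frac\delta r\,V_i,\qquad V_i=qr\,U_i'+\bar\xi_i .$$

Each entry of $x_i$ is within $\frac32q\delta$ of the corresponding entry of $g_i$. So the energy is at most $k_jP$ with probability $1-o(1)$.

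These signals also carry new inputs. Each entry of $U_i'$ has entropy at least

$$h_j=\tfrac12\log(2\pi eP)-\log(q\delta)-O(\delta).$$

Take a new prime $p$ with $\log p=k_j(h_j-2\epsilon)+O(1)$, a new hash vector $a$, and new uniform inputs $w_i'$. Draw $U_i'$ conditioned on $\langle a,V_i\rangle\equiv w_i'$. The value this prescribes for $\langle a,U_i'\rangle$ is uniform and independent of $a$ and of the past. Hence Lemma 1(ii) applies as in Step 1.

The superposition $S=\sum_ix_i$ lies in a known translate of $\delta\mathbb Z^{k_j}$, because $\sum_iV_i\equiv-\xi_0\pmod r$. Also, $S-\beta Y=(1-\beta)S-\beta Z$ and $(1-\beta)^2NP+\beta^2=\beta$. With probability $1-o(1)$, therefore,

$$\|S-\beta Y\|\le\sqrt{k_j}\,\big(\sqrt\beta+O(\delta)\big).$$

Comparing volumes, the number of candidates for $S$ is at most $e^{k_jh_j'}$, where

$$h_j'=\tfrac12\log(2\pi e\beta)-\log\delta+O(\delta).$$

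By Lemma 1(i), one subroutine call of $k_j(h_j'+\epsilon)$ nats identifies $\sum_iV_i$. The server obtains both the answer $r^{-1}(\xi_0+\sum_iV_i)\bmod q$ and the new sum $\sum_iw_i'\bmod p$. Note that

$$h_j-h_j'=R_0-\log q-O(\delta).\tag{16}$$

*3) Finishing.* At the end, with probability $1-o(1)$, $\sum_i\mathbf U_i$ lies in a known list of size $\exp\{K(H(\sum_iU_i|O)+\epsilon)\}$. One more subroutine call identifies it.

By the law of large numbers, the copies themselves take at most $K(\nu+\epsilon)$ channel uses, and energy at most $K(\nu+\epsilon)P$ per agent, with probability $1-o(1)$. We reserve these amounts. The protocol aborts if the time would be exceeded, and an agent falls silent if its energy would be exceeded. Then Assumption 2 holds in every execution.

*4) Accounting.* Let $K\to\infty$ and then $\epsilon\to0$. Per copy, the protocol delivers

$$\mathsf A=H_*+\sum_j\frac{H_j}{\log q_j}\,h_j$$

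nats of input sums. Its subroutine calls carry

$$\mathsf B=H\Big(\sum_iU_i\Big|O\Big)+\sum_j\frac{H_j}{\log q_j}\,h_j'$$

nats. It takes $\nu+\nu'+\mathsf B/C$ channel uses per copy. Its rate cannot exceed $C$, so

$$(\nu+\nu')\,C\ge\mathsf A-\mathsf B .$$

Inserting (16) and letting $\delta\to0$ gives (4). ∎

**Remark 3.** Suppose achievability also requires the server to recover $\sum_ix_i(t)$ for all $t$. Time division meets this requirement, so the corresponding capacity is positive. The proof above applies to that capacity whenever the superposed signal of the experiment is a function of $\sum_iU_i$ and $O$. This holds for Algorithm 1, so (5) remains valid under the stronger requirement.

### B. Proof of Lemma 3

Put $P'=P-\frac1{N^2(N-1)}$ and $\beta_j=\frac{jP'}{1+jP'}$. We use a large fixed number of blocks, each of length $K\to\infty$. All rates below are per channel use, with slack that vanishes as $\Delta\to0$.

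In each block the agents send signals as in Step 1 of Algorithm 2, with power $P'$ and a small spacing $\Delta$. By Lemma 1(ii), these signals carry inputs at rate $\frac12\log(2\pi eP'/\Delta^2)$.

As in the preceding proof, the server can confine $\sum_iU_i$ to a list of rate $\frac12\log(2\pi e\beta_N/\Delta^2)$. An agent can subtract its own signal from the feedback, so its list has rate $\frac12\log(2\pi e\beta_{N-1}/\Delta^2)$. One subroutine call at slightly more than the latter rate, with the result broadcast, lets every agent identify $\sum_iU_i$.

All agents then compute the same second hash of this sum, at a rate slightly below $\frac12\log(\beta_N/\beta_{N-1})$. We choose the slack so that the two hashes together exceed the rate of the server's list. They then identify the sum for the server.

The second hash is sent during the next block. Every agent adds the same Gaussian codeword of power $P-P'$, which arrives with power $N^2(P-P')=1/(N-1)$. Treating the other signals as Gaussian noise, the server can decode and subtract this codeword at any rate below

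$$\tfrac12\log\Big(1+\frac1{(N-1)(1+NP')}\Big)=\tfrac12\log\frac{\beta_N}{\beta_{N-1}} .$$

The second hash of the last block is sent separately, at a cost that vanishes as the number of blocks grows. The accounting in Step 4 above gives

$$C\ge\tfrac12\log\frac{P'}{\beta_{N-1}}=\tfrac12\log\Big(P'+\frac1{N-1}\Big)=\tfrac12\log\Big(P+\frac1N+\frac1{N^2}\Big).\qquad∎$$
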